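# Mixture of Many Zero-Compute Experts: The Approximation Exponent at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the accuracy of a mixture of experts (MoE) depends on the number of active experts. The model has $m$ constant experts with convex activation regions, and it predicts by adding the at most $k$ constants active at the input. For regression functions with a Lipschitz gradient in any fixed dimension $d\ge4$, the worst-case excess approximation error is, up to a logarithmic factor,
$$m^{-4/d_k},\qquad d_k=d+\frac1{1+(d-1)+\dots+(d-1)^{k-1}}.$$
We prove the corresponding law for every Hölder smoothness in $(1,2]$, and bounds of the same form in dimensions two and three. The rate is attained by $k$ separate linear top-1 routers, and by sums of $k$ oblique regression trees. The lower bound allows arbitrary convex regions and unbounded expert values. Its proof treats a sparse MoE as a locally decodable code. In contrast, a single linear top-$k$ router uses only $O(m)$ expert subsets on most inputs, and never improves on the exponent for $k=1$. Finally, we determine how many experts are needed to learn at the minimax rate.

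**Keywords:** Mixture of experts, sparsity, high-rate quantization, approximation error, tree ensembles.

## 1. Introduction

A sparse mixture of experts has two basic size parameters: the total number of experts $m$, and the number $k$ that are active for one input. The first determines memory and the second determines computation. Choosing between designs requires knowing what an additional active expert contributes when $m$ is held fixed.

Dar (2025) introduced a setting that isolates the contribution of routing. Each expert is a single constant, the input dimension $d$ is fixed, and $m$ is large, as in high-rate quantization. For $k=1$ and regions with bounded normalized moment of inertia, Dar obtained an excess approximation error of $O(m^{-2/d})$. Other sparsity levels, the optimization of region shapes, and the learning of the segmentation were left open.

We study these questions together, allowing every convex region shape. Two natural guesses for the answer are wrong. Counting the roughly $m^k$ subsets of experts suggests that $k$ multiplies the exponent. Counting parameters suggests that $k$ has no effect on it. In fact every additional active expert strictly improves the exponent, by a geometrically decreasing amount. No fixed $k$ reaches the exponent suggested by the parameter count.

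The main contributions are the following.

1. **The approximation exponent for every $k$** (Theorems 1 and 2). The upper and lower bounds match up to a logarithm for all $d\ge4$. The lower bound holds in a strong form: for some target, no model can beat the rate even on one percent of the input space.

2. **A separation between routing designs** (Theorems 4 and 5). The optimal exponent is attained by $k$ separate top-1 routers. One linear top-$k$ router has the exponent of top-1 routing, even if it stores a separate prediction for every ranked list of experts.

3. **The number of experts needed for optimal learning** (Corollary 6), when both the regions and the constants are learned.

Two gaps remain. One is the logarithmic factor. The other is that for $k\ge2$ and $d\in\{2,3\}$, the exponents in Theorem 1 match only for part of the smoothness range.

## 2. Related Work

### 2.1 Theory for Mixture of Experts

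Zhao et al. (2024) studied how sparsity affects generalization, using a heuristic model of the approximation error. Ghosh et al. (2026) proved oracle inequalities for dense and sparse routing. He et al. (2026) proved universal approximation for top-$k$ softmax routing with constant experts, with uniform error $O((m/k)^{-1/d})$ on Lipschitz functions.

The closest result on the benefit of larger $k$ is by Boix-Adserà and Rigollet (2025). They consider equally weighted linear top-$k$ routing with $d\gtrsim k\log^2m$, and show that expressivity is governed by $\binom mk$. Section 5 shows that the same router behaves very differently when $d$ is fixed.

### 2.2 Approximation on Convex Partitions

For one convex partition and twice differentiable targets, squared error $O(m^{-4/(d+1)})$ is due to Kochurov (1995) for $d=2$ and to Davydov (2012) in general. The construction cuts small cubes into slabs orthogonal to the gradient. Davydov et al. (2020) extend it to wider Sobolev classes and review the matching saturation results. We use this slab construction inside each of our $k$ routers. The new content of Theorem 1 is the case $k\ge2$.

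Davydov and Rabarison (2014) showed, for piecewise linear functions, that overlaying partitions can improve the approximation order. Cattaneo et al. (2024) studied convergence rates of oblique regression trees. We know of no earlier sharp exponent for sums of $k\ge2$ piecewise constant functions on freely chosen convex partitions.

### 2.3 Multistage Quantization and Random Sampling

Encoding successive residuals, as our construction does, is the principle of multistage quantization (Juang and Gray, 1982).

Our lower bound combines the classical construction of hard targets from independent bumps with the sampling argument of Katz and Trevisan (2000). They showed that a small random part of a locally decodable code must reveal much of its message. Here the regions depend on the target and no decoder is given, so a decoder has to be built from the geometry. Section 5 uses conflict lists in the manner of Clarkson and Shor (1989).

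## 3. Problem and Model Definition

Let $d\ge2$ and $\Omega=[0,1]^d$. For subsets of Euclidean space, $|\cdot|$ denotes Lebesgue measure. The data model is
$$y=\beta(x)+\epsilon .$$
The input has a density $p$ on $\Omega$ with $0<p_{\min}\le p\le p_{\max}<\infty$. The noise is independent of $x$, with mean zero and variance $\sigma_\epsilon^2$.

Fix $s\in(1,2]$. The Hölder ball $\mathcal B_s$ consists of the continuously differentiable functions with
$$|\beta|\le1,\qquad\|\nabla\beta\|\le1,\qquad\|\nabla\beta(x)-\nabla\beta(x')\|\le\|x-x'\|^{s-1}.$$

The class of **zero-compute $k$-sparse MoE** predictors is
$$\mathcal H_{m,k}=\Big\{\sum_{i=1}^mc_i\mathbf 1_{A_i}\ \Big|\ c_i\in\mathbb R,\ A_i\subseteq\Omega\text{ convex},\ \sum_{i=1}^m\mathbf 1_{A_i}\le k\Big\}.$$
Empty regions are allowed. Some restriction on the regions is necessary, since an unrestricted router could compute $\beta(x)$ itself and quantize it.

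A *linear router* assigns an affine score to each of its experts and ranks them by score, breaking ties by index. A top-1 router activates the first expert in this ranking, so its regions are convex. Hence $\mathcal H_{m,k}$ contains the following two classes.

- $\mathcal H^{\sf heads}_{m,k}$: at most $m$ experts are divided into at most $k$ groups, called heads. Each head has its own linear top-1 router, and the selected constants are added.
- $\mathcal H^{\sf trees}_{m,k}$: sums of at most $k$ decision trees with hyperplane splits, constant leaves, and at most $m$ leaves in total.

The test error of a predictor $f$ is $\mathcal E_{\sf test}(f)=\sigma_\epsilon^2+\int(f-\beta)^2p$. We study the worst-case excess approximation error
$$\mathcal A_s(\mathcal H)=\sup_{\beta\in\mathcal B_s}\ \inf_{f\in\mathcal H}\ \int_\Omega(f-\beta)^2p .$$
Unless stated otherwise, $d,s,k$ are fixed and constants may depend on them.

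## 4. Approximation Error of MoE for Every Sparsity Level

### 4.1 The Sparsity Law

Define
$$q=\frac{d-1}{s-1},\qquad d_k=d+\frac{s-1}{1+q+\dots+q^{k-1}}. \tag{1}$$
Let $q_*=\max\{q,3\}$ if $d\ge3$, and $q_*=\max\{q,4\}$ if $d=2$. Define $d_k^*$ by (1) with $q_*$ in place of $q$.

**Theorem 1.** *Let $\mathcal H$ be any of $\mathcal H_{m,k}$, $\mathcal H^{\sf heads}_{m,k}$ and $\mathcal H^{\sf trees}_{m,k}$. There are $c,C>0$, depending only on $d,s,k,p_{\min},p_{\max}$, such that for all $m\ge2$,*
$$c\,(m\log m)^{-2s/d_k^*}\ \le\ \mathcal A_s(\mathcal H)\ \le\ C\,m^{-2s/d_k}.$$
*For $d\ge4$, we have $d_k^*=d_k$ for every $k\ge1$ and every $s\in(1,2]$.*

The exponents also agree when $d=3$ and $s\le5/3$, when $d=2$ and $s\le5/4$, and whenever $k=1$. In all cases $d_k^*>d$. Thus no fixed sparsity level attains $m^{-2s/d}$, the rate of $m$ affine experts on a regular grid.

For example, $d=4$ and $s=2$ give the following rates. The bound of Dar (2025) in this dimension is $m^{-1/2}$.

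| Active experts $k$ | 1 | 2 | 3 | $k\to\infty$ |
|---|---|---|---|---|
| Excess error | $m^{-4/5}$ | $m^{-16/17}$ | $m^{-52/53}$ | $m^{-1}$ |

The upper bound is proved in Appendix B. The lower bound follows by taking $\eta=1/2$ in the next theorem, which is proved in Appendix C.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $c=c(d,s,k,\eta)>0$ with the following property. For each $m\ge2$ there is $\beta\in\mathcal B_s$ such that every $f\in\mathcal H_{m,k}$ satisfies*
$$\Big|\big\{x\in\Omega:\ |f(x)-\beta(x)|\le c\,(m\log m)^{-s/d_k^*}\big\}\Big|\le\eta .$$

### 4.2 The Scales of the Expert Regions

Both bounds use a sequence of scales. Given a base $\theta\in\{q,q_*\}$ and a budget $M>1$, put
$$S_j=\sum_{i=0}^{j-1}\theta^i\quad(S_0=0),\qquad z=M^{1/(dS_k+s-1)}.$$
For $0\le\ell\le k$, define
$$h_\ell=z^{S_\ell-S_k},\qquad\delta=h_0^s,\qquad w_\ell=\frac{\delta}{h_\ell^{s-1}},\qquad R_\ell=Mh_\ell^d. \tag{2}$$
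Then
$$\delta=w_k<\dots<w_0=h_0<\dots<h_k=1.$$
The number $\delta$ is the target accuracy. It equals $M^{-s/d_k}$ for $\theta=q$, and $M^{-s/d_k^*}$ for $\theta=q_*$. The number $R_\ell$ is the budget per cube of side $h_\ell$.

**Lemma 3.** *We have $R_\ell\ge1$ for all $\ell$. Moreover:*

*(a) If $\theta=q$, then $R_\ell w_{\ell+1}=h_\ell$ for $\ell<k$.*

*(b) Let $\theta=q_*$. Put $n_1=1$, $n_2=2$, and $n_r=2r-1$ for $r\ge3$. Whenever the indices are at most $k$,*
$$R_\ell^{n_r}\,w_{\ell+r}\le h_\ell, \tag{3}$$
$$R_\ell^3\,w_\ell^{d-1}w_{\ell+2}\le h_\ell^d. \tag{4}$$

The proof is in Appendix A.

In the construction, head $\ell\in\{0,\dots,k-1\}$ works on cubes of side about $h_\ell$. The coarser heads leave a gradient error of order $h_{\ell+1}^{s-1}$. Head $\ell$ corrects it using slabs of thickness about $w_{\ell+1}$. Part (a) says that each head then needs $O(M)$ experts. The coarsest head has wide, thin regions, and each finer head has narrower, thicker ones.

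### 4.3 Outline of the Lower Bound

A general model need not have this structure. Its regions may be needles in unrelated directions, and large expert values may cancel. We show that it must nevertheless have the same hierarchy of thicknesses, which ultimately prevents it from being accurate.

The target has an independent random gradient on each cube at each scale $h_\ell$. At an input where the model is accurate, sort the active regions from thickest to thinnest. Let $\ell$ be the last position at which the inradius is at least $w_\ell$.

If $\ell=k$, the prediction is constant over distances of order $\delta$, while the target changes by order $\delta$. This limits the accuracy directly.

If $\ell<k$, compare the predictions at two points a distance of order $w_\ell$ apart. The first $\ell$ experts cancel, so the remaining experts reveal a directional derivative at scale $h_\ell$. Their regions are thin, which gives many nearly independent ways to make this measurement in one cube. Inequalities (3) and (4) ensure that a measurement survives with constant probability when only a fraction $1/R_\ell$ of the experts is kept. For $M$ a large multiple of $m\log m$, the retained experts have too short a description to reveal that much about the target.

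## 5. Approximation Error of MoE with a Single Top-$k$ Router

The usual way to activate $k$ experts is to take the $k$ highest scores of one router. The resulting activation regions need not be convex, so Theorem 1 does not apply directly.

For $m\ge k$, let $\mathcal H^{\sf top}_{m,k}$ consist of all predictors that are an arbitrary function of the ordered top-$k$ list of one linear router with $m$ experts. This includes sums, averages and rank-weighted sums of constant experts. It excludes softmax weights, which vary with the input after the experts have been selected.

**Theorem 4.** *For every $\eta\in(0,1)$ there is $C=C(d,k,\eta)$ such that, for every linear router with $m\ge k$ experts, at most $Cm$ ordered top-$k$ lists account for a subset of $\Omega$ of measure at least $1-\eta$.*

**Theorem 5.** *For all $d\ge2$, $s\in(1,2]$ and $k\ge1$, there are $c,C>0$ such that for $m\ge\max\{k,2\}$,*
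$$c\,(m\log m)^{-2s/(d+s-1)}\ \le\ \mathcal A_s(\mathcal H^{\sf top}_{m,k})\ \le\ C\,m^{-2s/(d+s-1)}.$$

The proofs are in Appendix D. Since $d_2<d_1=d+s-1$, two separate top-1 routers have a better exponent than one top-$k$ router, for every fixed $k$ and every $d\ge2$.

## 6. Learning the Routing and the Experts: The Required Number of Experts

Suppose now that the inputs are uniform and the noise is Gaussian with fixed positive variance. A learner sees $n$ independent examples and must return a member $\widehat f$ of a class $\mathcal H$. Its best possible worst-case excess error is
$$\mathcal R_n(\mathcal H)=\inf_{\widehat f}\ \sup_{\beta\in\mathcal B_s}\ \mathbb E\big[\mathcal E_{\sf test}(\widehat f)-\sigma_\epsilon^2\big].$$

**Corollary 6.** *For each of the four classes above,*
$$\mathcal R_n(\mathcal H)\asymp\mathcal A_s(\mathcal H)+n^{-2s/(2s+d)},$$
*with constants independent of $m$ and $n$. Consequently, for $d\ge4$, order*
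$$n^{d_k/(2s+d)}$$
*experts suffice for $k$ heads to attain the unrestricted minimax rate. Up to a factor $\log n$, this many are necessary in $\mathcal H_{m,k}$. For a single top-$k$ router, the same statements hold with $d_1$ in place of $d_k$.*

The proof is in Appendix E. It makes no claim of computational efficiency.

## 7. Conclusion

For zero-compute experts with convex regions and $d\ge4$, the effect of sparsity on approximation is described by the effective dimension $d_k$. Each additional active expert divides the excess $d_k-d$ by slightly more than $(d-1)/(s-1)$. Separate linear routers realize this gain, and a single linear top-$k$ router does not.

It remains open whether the logarithm in Theorem 1 can be removed, and whether $d_k$ is the correct value in the remaining cases with $d\in\{2,3\}$.

## Appendix A. Proof of Lemma 3

Write $u=s-1$. From (2) and the identity $S_{\ell+r}=S_r+\theta^rS_\ell$,
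$$R_\ell=z^{u+dS_\ell},\qquad\frac{h_\ell}{w_\ell}=z^{sS_\ell},\qquad\frac{h_\ell}{w_{\ell+r}}=z^{uS_r+(1+u\theta^r)S_\ell}.$$
This gives $R_\ell\ge1$. It also gives (a), because $1+uq=d$.

For (b), we have $\theta\ge3$ and $u\theta\ge d-1$. Inequality (3) follows from
$$S_r\ge n_r\qquad\text{and}\qquad1+(d-1)3^{r-1}\ge n_rd.$$
The first is immediate. The second is an equality for $r=1$, and reads $3d-2\ge2d$ for $r=2$. For $r\ge3$ it holds at $d=2$, since $3^{r-1}\ge4r-3$. It persists for larger $d$, since $3^{r-1}\ge2r-1$.

Inequality (4) follows from $S_2\ge3$ and
$$(d-1)s+1+u\theta^2\ \ge\ 1+(d-1)(1+\theta)\ \ge\ 3d.$$
The last step uses $\theta\ge3$ for $d\ge3$, and $\theta\ge4$ for $d=2$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Use (2) with $\theta=q$ and $M=m/(2^d(d+2)k)$. We may assume $M>1$, since the zero predictor handles bounded $m$.

For $\ell<k$, partition $\Omega$ into dyadic cubes with a common side in $(h_\ell/2,h_\ell]$. These partitions are nested. On each cube of level $\ell$, let $T_\ell$ be the first-order Taylor polynomial of $\beta$ at the center. Put $T_k=0$ and $g_\ell=T_\ell-T_{\ell+1}$. Then
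$$\sum_{\ell<k}g_\ell=T_0,\qquad|\beta-T_0|\le(\sqrt d\,h_0)^s\le d\delta.$$

On each cube of level $\ell$, the function $g_\ell$ is affine with gradient norm at most $\sqrt d\,h_{\ell+1}^{s-1}$. For $\ell<k-1$ this is the Hölder condition, and for $\ell=k-1$ it follows from $\|\nabla\beta\|\le1$. By Lemma 3(a), its range on the cube has length at most
$$d\,h_\ell h_{\ell+1}^{s-1}=d\,\delta\,h_\ell/w_{\ell+1}=d\,\delta R_\ell.$$

Let $f_\ell$ be $g_\ell$ rounded to the nearest multiple of $\delta$. It divides each cube into at most $dR_\ell+2\le(d+2)R_\ell$ parallel slabs on which it is constant. There are at most $2^dh_\ell^{-d}$ cubes, so $f_\ell$ has at most $2^d(d+2)M=m/k$ regions. Moreover,
$$\Big\|\beta-\sum_{\ell<k}f_\ell\Big\|_\infty\le(d+k/2)\,M^{-s/d_k}.$$
Each $f_\ell$ is a decision tree with hyperplane splits. This proves the bound for $\mathcal H^{\sf trees}_{m,k}$ and $\mathcal H_{m,k}$.

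To obtain linear routers, let $x_Q$ be the center of a cube $Q$ of level $\ell$, and let $g_{\ell,Q}$ be the affine extension of $g_\ell|_Q$. For each value $c$ of $f_\ell$ on $Q$, introduce an expert with constant $c$ and score
$$2x_Q\cdot x-\|x_Q\|^2+\tau\big(2c\,g_{\ell,Q}(x)-c^2\big).$$
If $x$ is interior to $Q$ and $\tau>0$ is small enough, the winner belongs to $Q$ and has the value nearest to $g_\ell(x)$. So the output of this head converges to $f_\ell$ boundedly and almost everywhere as $\tau\downarrow0$. Dominated convergence gives the bound for $\mathcal H^{\sf heads}_{m,k}$. ∎

## Appendix C. Proof of Theorem 2: The Lower Bound

Use (2) with $\theta=q_*$ and
$$M=Km\log m.$$
We show that some target cannot be approximated within $\gamma\delta$ on a set of measure greater than $\eta$.

The constants $C,c_0,c_1,\nu,\lambda,\lambda'$ below depend only on $d,s,k,\eta$, and $C$ may change between occurrences. After these, we choose $\gamma\in(0,1)$ sufficiently small, and then $K$ sufficiently large. All choices are uniform in $m\ge2$.

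### C.1 Facts About Convex Sets

Let $P$ be a bounded convex set of positive volume, with inradius $\rho(P)$.

**(F1)** If $P$ lies in a cube of side $a$, then $|P|\le2d\,\rho(P)a^{d-1}$. In particular, one may take $a=\operatorname{diam}P$.

Indeed, volume is at most inradius times surface area, and surface area is monotone under inclusion of convex sets. The bound is trivial for sets of volume zero.

**(F2)** The points $x\in P$ whose ball of radius $t$ is not contained in $P$ have measure at most $dt|P|/\rho(P)$.

For $t<\rho(P)$, shrink $P$ by the factor $1-t/\rho(P)$ about the center of a largest inscribed ball.

**(F3)** Suppose $P$ is compact and has a chord of length $L$ in the unit direction $v$. The points $x\in P$ with $[x-tv,x+tv]\not\subseteq P$ have measure at most $2dt|P|/L$.

For $t<L$, shrink $P$ by the factor $1-t/L$ about each endpoint of the chord, and intersect the two copies.

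**(F4)** For each $\xi>0$, the set $P$ contains a polytope of volume at least $(1-\xi)|P|$ with at most $V(d,\xi)$ vertices.

By John's theorem, an affine image of $P$ lies between concentric balls of radii $1$ and $d$. The convex hull of a sufficiently fine net of this image has the required volume.

### C.2 Short Descriptions of the Regions

**Lemma 7.** *There is a family $\mathcal P_m$ of polytopes in $\Omega$, with $\log\#\mathcal P_m\le C\log m$, with the following property. Every $f\in\mathcal H_{m,k}$ agrees, outside a set of measure $\eta/4$, with some*
$$\tilde f=\sum_ic_i\mathbf 1_{P_i}\in\mathcal H_{m,k},\qquad P_i\in\mathcal P_m,\quad|P_i|\ge\frac{\eta}{16m}.$$

*Proof.* Discard the regions of volume below $\eta/(8m)$. Their union has measure at most $\eta/8$.

Apply (F4) to each remaining $A_i$ with $\xi=\eta/(24dk)$, obtaining $P_i'\subseteq A_i$. By (F1), $\rho(P_i')\ge\rho_*:=\eta/(32dm)$. Let $\mathcal P_m$ consist of the polytopes in $\Omega$ with at most $V(d,\xi)$ vertices, all on a fixed grid of spacing $\xi\rho_*/\sqrt d$. This family has the stated size.

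Shrink $P_i'$ by the factor $1-\xi$ about its incenter. Move each vertex by at most $\xi\rho_*$ to a grid point, and let $P_i$ be the convex hull. With the incenter as origin, comparison of support functions gives
$$(1-2\xi)P_i'\subseteq P_i\subseteq P_i'.$$
Therefore $|A_i\setminus P_i|\le(2d+1)\xi|A_i|\le\eta|A_i|/(8k)$. Since $\sum_i|A_i|\le k$, these losses total at most $\eta/8$. ∎

### C.3 The Random Target

For $0\le\ell<k$, divide $\Omega$ into $N_\ell=\lceil1/h_\ell\rceil^d$ equal cubes, of side $\bar h_\ell\in[h_\ell/2,h_\ell]$.

Put $\nu=\eta/(8dk)$. The *core* of a cube is its concentric copy scaled by $1-2\nu$. Distinct cores of level $\ell$ are at least $\nu h_\ell$ apart. Outside a set of measure $\eta/4$, every point lies in a core at every level.

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac12+\nu,\frac12-\nu]^d$. For each cube $Q$ of each level, with center $x_Q$, draw $a_Q$ independently and uniformly from $[-1,1]^d$. Define
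$$\psi_\ell(x)=h_\ell^{s-1}\sum_{Q\text{ of level }\ell}\chi\Big(\frac{x-x_Q}{\bar h_\ell}\Big)\,a_Q\cdot(x-x_Q),\qquad\beta(x)=x_1+\sum_{\ell<k}\psi_\ell(x).$$

We have $\|\nabla\psi_\ell\|\le Ch_\ell^{s-1}$ and $\|\nabla^2\psi_\ell\|\le Ch_\ell^{s-2}$. Hence
$$\|\nabla\psi_\ell(x)-\nabla\psi_\ell(x')\|\le Ch_\ell^{s-1}\min\{1,\|x-x'\|/h_\ell\}\le C\|x-x'\|^{s-1}.$$
Thus $\beta/C\in\mathcal B_s$ for every draw. For large $K$, we also have $\partial_1\beta\ge1/2$ and $h_0\le1/2$.

Call a draw *approximable* if some $f\in\mathcal H_{m,k}$ satisfies $|f-\beta|\le\gamma\delta$ on a set of measure greater than $\eta$. The class $\mathcal H_{m,k}$ is closed under scalar multiplication, so it suffices to find a draw that is not approximable.

In Sections C.4–C.6, fix an approximable draw. Lemma 7 gives a model $\tilde f$ and a set $E_0$ of measure at least $\eta/2$ such that every $x\in E_0$ lies in a core at every level and
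$$|\tilde f(x)-\beta(x)|\le\gamma\delta. \tag{5}$$

### C.4 Pairs of Inputs That Cancel the Thick Experts

Add a dummy expert with $P_0=\Omega$ and $c_0=0$. At each $x$, list the original active experts by nonincreasing inradius, breaking ties by index. Pad the list at the front with zeros to obtain $i_1(x),\dots,i_k(x)$. Then $\tilde f(x)=\sum_jc_{i_j(x)}$.

Let $\ell(x)$ be the largest $j$ with $\rho(P_{i_j(x)})\ge w_j$, or zero if there is none. Writing $\ell=\ell(x)$,
$$\rho(P_{i_j(x)})\ge w_\ell\quad(j\le\ell),\qquad\rho(P_{i_j(x)})<w_j\quad(j>\ell). \tag{6}$$
Since $w_j\le1/2=\rho(\Omega)$, the entries after position $\ell$ are distinct original experts.

Define
$$b(x)=\begin{cases}0&\text{if }\ell=k,\\2&\text{if }\ell\le k-2\text{ and }\operatorname{diam}(P_{i_{\ell+1}(x)}\cap P_{i_{\ell+2}(x)})\ge w_\ell,\\1&\text{otherwise.}\end{cases}$$
There are at most $2k+1$ possible pairs $(\ell,b)$. Choose $E\subseteq E_0$ on which the pair is constant, with
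$$|E|\ge\mu:=\frac{\eta}{4k+2}.$$
From now on, write $h,w,R,N$ for $h_\ell,w_\ell,R_\ell,N_\ell$.

For $x\in E$, define its *prefix* and its set of *guides* by
$$\kappa(x)=(i_1(x),\dots,i_{\ell+b}(x)),\qquad G(x)=\{i_{\ell+1}(x),\dots,i_{\ell+b}(x)\}.$$
For a set or tuple $J$ of experts, write $P_J=\bigcap_{i\in J}P_i$. If $b\ge1$, then
$$\operatorname{diam}P_{G(x)}\ge w. \tag{7}$$
For $b=2$ this is the definition. For $b=1$, Lemma 7, (F1), (6) and (3) give
$$\frac{\eta}{16m}\le2d\,w_{\ell+1}(\operatorname{diam}P_{G(x)})^{d-1}\le\frac{2d}{M}\Big(\frac{\operatorname{diam}P_{G(x)}}h\Big)^{d-1}.$$
For large $K$, the diameter is therefore at least $h\ge w$.

Independently of the target, fix for every nonempty polytope $P$ a unit vector $v(P)$ parallel to a longest chord. Put $v_\kappa=v(P_G)$ if $b\ge1$, and let $v_\kappa$ be the first coordinate vector if $b=0$. This direction depends only on the prefix.

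A **probe** is a pair $\omega=(x,t)$ such that
$$x\in E,\qquad\lambda'w\le|t|\le\lambda w,\qquad x':=x+tv_{\kappa(x)}\in E,\qquad\kappa(x')=\kappa(x).$$

**Lemma 8.** *There are constants $0<\lambda'<\lambda<\nu$ and $c_0>0$ for which the set of probes has measure at least $2\lambda w\,c_0$.*

*Proof.* Call $x\in E$ *deep* if $x+tv_{\kappa(x)}\in P_{\kappa(x)}$ for all $|t|\le\lambda w$.

Apply (F2) to the regions of inradius at least $w$, whose volumes sum to at most $k+1$. Apply (F3) and (7) to the sets $P_G$, whose volumes sum to at most $k^2$. The points of $E$ that are not deep have measure at most $d\lambda(k+1+2k^2)$. Choose $\lambda<\nu$ so that this is at most $\mu/2$.

Let $E_\kappa^*$ be the set of deep points with prefix $\kappa$. Using equally spaced hyperplanes, cut the lines parallel to $v_\kappa$ into segments of length $\lambda w$. Let $u_\kappa(y)$ be the one-dimensional measure of $E^*_\kappa$ in the segment containing $y$. Then $u_\kappa$ vanishes outside $P_\kappa$, and
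$$\int u_\kappa=\lambda w|E_\kappa^*|,\qquad\int u_\kappa^2=\lambda w\int_{E_\kappa^*}u_\kappa.$$

Each point lies in at most $\Gamma=(k+1)^k$ of the sets $P_\kappa$. By Cauchy–Schwarz,
$$\Big(\frac{\lambda w\mu}2\Big)^2\le\Big(\sum_\kappa\int u_\kappa\Big)^2\le\Gamma\lambda w\sum_\kappa\int_{E_\kappa^*}u_\kappa.$$
So the pairs satisfying every probe condition, except possibly $|t|\ge\lambda'w$, have measure at least $\lambda w\mu^2/(4\Gamma)$. That condition removes measure at most $2\lambda'w$. Take $c_0=\mu^2/(16\Gamma)$ and $\lambda'=c_0\lambda$. ∎

If $\ell=k$, every probe has $\tilde f(x')=\tilde f(x)$, whereas $|\beta(x')-\beta(x)|\ge\lambda'w_k/2=\lambda'\delta/2$. This contradicts (5) when $\gamma<\lambda'/4$. **Hence $\ell<k$ and $b\ge1$.**

The endpoints of a probe lie in cores of level $\ell$ and are less than $\nu h$ apart. They therefore lie in the core of one cube $Q$. Put
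$$U(x)=\{i_j(x):j>\ell\},\qquad g=\beta-\psi_\ell.$$
The first $\ell$ experts cancel in $\tilde f(x')-\tilde f(x)$, so (5) gives
$$\Big|\sum_{i\in U(x')}c_i-\sum_{i\in U(x)}c_i-g(x')+g(x)-h^{s-1}t\,v_{\kappa(x)}\cdot a_Q\Big|\le2\gamma\delta. \tag{8}$$

### C.5 Probes Survive Random Sampling

For a cube $Q$ of level $\ell$, let $\pi_Q$ be the uniform probability measure on $Q\times[-\lambda w,\lambda w]$. Let $\mathcal T_Q$ be the set of probes with $x\in Q$. By Lemma 8,
$$\frac1N\sum_Q\pi_Q(\mathcal T_Q)\ge c_0. \tag{9}$$

Form a random set $W$ by keeping each original expert independently with probability $1/R$. For a probe $\omega$, put $I(\omega)=U(x)\cup U(x')$, and define
$$Y_Q=\int_{\mathcal T_Q}R^{\#I(\omega)}\,\mathbf 1[I(\omega)\subseteq W]\,d\pi_Q(\omega).$$

**Lemma 9.** *We have $\mathbb E_WY_Q=\pi_Q(\mathcal T_Q)$ and $\mathbb E_WY_Q^2\le C$.*

*Proof.* The first identity is immediate. Also,
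$$\mathbb E_WY_Q^2=\int_{\mathcal T_Q}\int_{\mathcal T_Q}R^{\#(I(\omega)\cap I(\tilde\omega))}\,d\pi_Q(\omega)\,d\pi_Q(\tilde\omega).$$
It thus suffices to show that, for every set $J$ of at most $2k$ experts,
$$\int_{\mathcal T_Q}R^{\#(I(\omega)\cap J)}\,d\pi_Q(\omega)\le C. \tag{10}$$

Probes with $I(\omega)\cap J=\emptyset$ contribute at most one. For any other probe, let $r(\omega)\ge1$ be the largest $r$ for which $i_{\ell+r}(x)\in J$ or $i_{\ell+r}(x')\in J$. The endpoints share their first guide, so
$$\#(I(\omega)\cap J)\le2r(\omega)-1.$$

If $i_{\ell+r}(x)=i$, then $x\in P_i\cap Q$ and $\rho(P_i)<w_{\ell+r}$. By (F1), such probes have $\pi_Q$-measure at most $4d\,w_{\ell+r}/h$. The map $(x,t)\mapsto(x',-t)$ is an involution of $\mathcal T_Q$. It preserves measure, because for each fixed prefix it is linear with determinant $-1$. The same bound therefore holds with $x'$ in place of $x$. Summing over $i\in J$,
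$$\pi_Q\{\omega\in\mathcal T_Q:r(\omega)=r\}\le C\,w_{\ell+r}/h.$$
By (3), the probes with $\#(I(\omega)\cap J)\le n_{r(\omega)}$ contribute at most $C$ to (10).

The only remaining case is $r(\omega)=2$ and $\#(I(\omega)\cap J)=3$. Then $i_{\ell+1}(x)$, $i_{\ell+2}(x)$ and $i_{\ell+2}(x')$ are distinct members of $J$, which forces $b=1$. So $x$ lies in a set $P_i\cap P_{i'}$, with $i,i'\in J$, whose diameter is less than $w$ and whose inradius is less than $w_{\ell+2}$. By (F1) and (4), these probes have $\pi_Q$-measure at most
$$C\,w^{d-1}w_{\ell+2}/h^d\le CR^{-3}.$$
Their contribution to (10) is also at most $C$. ∎

By (9), at least $c_0N/2$ cubes have $\mathbb E_WY_Q\ge c_0/2$. The Paley–Zygmund inequality states that $\Pr(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$. It gives a constant $c_1>0$ such that
$$\sum_Q\Pr\nolimits_W(Y_Q\ge c_0/4)\ge4c_1N. \tag{11}$$

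### C.6 Decoding from the Sampled Experts

The sampled experts do not tell us which pairs are probes, since that depends on the whole model and on the target. We therefore let every geometrically possible pair vote, and show that few values of $a_Q$ receive many votes.

Let $L=\lceil k/(\gamma\delta)\rceil$. A *message* is a finite sequence of pairs $(P_i,\hat c_i)$ with $P_i\in\mathcal P_m$ and $\hat c_i\in\{0,1/L,\dots,(L-1)/L\}$. The message of $W$ lists its regions, together with its constants rounded modulo one with error at most $1/(2L)$. Working modulo one removes any need to bound the expert values.

Consider any message and any $(x,t)\in Q\times[-\lambda w,\lambda w]$ with $|t|\ge\lambda'w$. A *candidate* at $(x,t)$ is a triple $(G,U,U')$ of sets of message entries such that
$$\emptyset\ne G\subseteq U\cap U',\qquad x\in P_U,\qquad x':=x+t\,v(P_G)\in P_{U'}.$$
The candidate *accepts* $a\in[-1,1]^d$ if
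$$\operatorname{dist}\Big(\sum_{i\in U'}\hat c_i-\sum_{i\in U}\hat c_i-g(x')+g(x)-h^{s-1}t\,v(P_G)\cdot a,\ \mathbb Z\Big)\le3\gamma\delta. \tag{12}$$
Define
$$Z_Q(a)=\int_{|t|\ge\lambda'w}\ \sum_{\substack{\text{candidates at }(x,t)\\\text{accepting }a}}R^{\#(U\cup U')}\,d\pi_Q(x,t).$$
Let $\Lambda_Q=\{a:Z_Q(a)\ge c_0/4\}$ if this set occupies at most a fraction $\sqrt\gamma$ of $[-1,1]^d$. Otherwise, discard the set and put $\Lambda_Q=\emptyset$.

The sets $\Lambda_Q$ are determined by $\ell$, the message, and $g$. The function $g$ does not involve the coefficients of level $\ell$.

**Lemma 10.** *For sufficiently small $\gamma$ and large $K$, there is a message with at most $2N/(c_1K\log m)$ entries for which $a_Q\in\Lambda_Q$ holds for at least $c_1N$ cubes of level $\ell$.*

*Proof.* Use the message of the random set $W$. Every probe with $I(\omega)\subseteq W$ gives the candidate $(G(x),U(x),U(x'))$. Its total rounding error is at most $k/L\le\gamma\delta$, so by (8) it accepts $a_Q$. Hence
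$$Z_Q(a_Q)\ge Y_Q. \tag{13}$$

Now let $a$ be uniform on $[-1,1]^d$, independent of $W$. For a unit vector $v$, the density of $v\cdot a$ is at most $\sqrt d/2$. Also, $h^{s-1}|t|\in[\lambda'\delta,\lambda\delta]$. For large $K$, the number $\delta$ is so small that, for a given candidate, only one integer can be relevant in (12). Acceptance then confines $v(P_G)\cdot a$ to an interval of length $6\gamma/\lambda'$. So each candidate accepts with probability at most $C\gamma$.

At a fixed $(x,t)$, the full model has at most $8^k$ candidates, because at most $k$ original experts are active at any point. Each appears in the message of $W$ with probability $R^{-\#(U\cup U')}$. Therefore
$$\mathbb E_W\mathbb E_aZ_Q(a)\le C\gamma.$$
Two applications of Markov's inequality show that the set for $Q$ is discarded with probability at most $C\sqrt\gamma$.

Choose $\gamma$ so that this is at most $2c_1$. By (11) and (13), the expected number of cubes with $a_Q\in\Lambda_Q$ is at least $2c_1N$. This number never exceeds $N$, so it is at least $c_1N$ with probability at least $c_1$.

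Finally,
$$\mathbb E\,\#W\le\frac mR=\frac{h^{-d}}{K\log m}\le\frac N{K\log m}.$$
The stated length is thus exceeded with probability at most $c_1/2$. Some $W$ satisfies both requirements. ∎

### C.7 Counting the Messages

We now use the randomness of the target. Fix $\ell<k$ and condition on the coefficients of all other levels. This fixes $g$.

For a fixed message, the sets $\Lambda_Q$ are then deterministic. The events $a_Q\in\Lambda_Q$ are independent, and each has probability at most $\sqrt\gamma$. The probability that at least $c_1N$ of them occur is at most
$$2^N\gamma^{c_1N/2}.$$
Fix $\gamma$ small enough for the earlier requirements and for $\gamma^{c_1/2}\le1/(8k)$.

Since $1/\delta\le M$, the logarithm of the number of messages of the length allowed in Lemma 10 is at most
$$\frac{2N}{c_1K\log m}\log(1+L\,\#\mathcal P_m)\le CN\,\frac{\log(Km/\gamma)}{K\log m}.$$
For large $K$ this is at most $N\log2$, uniformly in $m\ge2$. The probability that any such message succeeds at level $\ell$ is therefore at most
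$$4^N(8k)^{-N}\le\frac1{2k}.$$

By a union bound over $\ell$, there is a draw for which no such message succeeds at any level. By Lemma 10, this draw is not approximable. Dividing it by the constant from Section C.3, and recalling that $\delta=(Km\log m)^{-s/d_k^*}$, proves Theorem 2. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 4: Few Lists Cover Most Inputs

We use Grünbaum's (1960) inequality: a halfspace containing the centroid of a convex body contains at least a fraction $1/e>1/3$ of its volume.

Say that $i$ *beats* $j$ at $x$ if it precedes $j$ in the ranking at $x$. The set of such $x$ is a halfspace, the whole space, or empty.

Put $\xi=\eta/(d+2)$. Add a dummy expert that ranks last throughout $\Omega$. Let $W$ contain the dummy, and each original expert independently with probability $\xi/k$. Let $n_W(x)$ be the number of experts that beat the best member of $W$ at $x$. Then
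$$\mathbb E\,n_W(x)\le k/\xi,\qquad\Pr(n_W(x)<k)\le\xi.$$

For $j\in W$, let $V_j\subseteq\Omega$ be the convex region where $j$ is the best member of $W$. Ignore regions of volume zero. Let $V_j^-$ be $V_j$ shrunk by the factor $1-\xi$ about its centroid $z_j$. Let $D_j$ be the set of experts that beat $j$ somewhere in $V_j^-$.

Suppose $i$ beats $j$ at $y\in V_j^-$. The set $y+\xi(V_j-z_j)$ lies in $V_j$ and has centroid $y$. By Grünbaum's inequality, $i$ beats $j$ on a subset of $V_j$ of volume at least $\xi^d|V_j|/3$. Hence
$$\mathbb E\sum_{j\in W}|V_j|\,\#D_j\le3\xi^{-d}\int_\Omega\mathbb E\,n_W(x)\,dx\le3k\,\xi^{-d-1}.$$

Put $D=3k\,\xi^{-d-2}$, and remove the following three sets.

- The regions $V_j$ with $\#D_j>D$. Their expected total volume is at most $\xi$.
- The points with $n_W(x)<k$. Their expected volume is at most $\xi$.
- The sets $V_j\setminus V_j^-$. Their total volume is at most $d\xi$.

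For some $W$, the removed volume is at most $(d+2)\xi=\eta$. At a remaining point of $V_j$, each of the top $k$ experts beats $j$, and so belongs to $D_j$. At most $(m+1)D^k$ ordered lists occur on the remaining set. ∎

### D.2 Proof of Theorem 5

The set of inputs with a given ordered top-$k$ list is convex, and different lists give disjoint sets. Apply Theorem 4 with $\eta=1/4$, taking $C$ to be an integer. Every $f\in\mathcal H^{\sf top}_{m,k}$ then agrees with a member of $\mathcal H_{Cm,1}$ outside a set of measure $1/4$.

Apply Theorem 2 to $\mathcal H_{Cm,1}$ with $\eta=1/4$, noting that $d_1^*=d+s-1$. For the resulting target, every such $f$ has error at least $c(m\log m)^{-s/(d+s-1)}$ on a set of measure at least $1/2$. This proves the lower bound.

A predictor may ignore all entries of the list except the first. So $\mathcal H^{\sf heads}_{m,1}\subseteq\mathcal H^{\sf top}_{m,k}$, and the upper bound follows from Theorem 1. ∎

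## Appendix E. Proof of Corollary 6

A learner with outputs in $\mathcal H$ has worst-case excess error at least $\mathcal A_s(\mathcal H)$. By the classical minimax lower bound (Stone, 1982), every estimator also has worst-case expected squared $L_2$ error at least $c\,n^{-2s/(2s+d)}$ over $\mathcal B_s$. Together these give the lower bound.

For the upper bound, take an orthonormal basis $\{\varphi_i\}$ of the piecewise affine functions on a grid of side $h\asymp n^{-1/(2s+d)}$. Let $\tilde\beta$ have coefficients $n^{-1}\sum_{j=1}^ny^{(j)}\varphi_i(x^{(j)})$. Each is unbiased for the corresponding coefficient of $\beta$, with variance at most $(1+\sigma_\epsilon^2)/n$. Thus
$$\mathbb E\|\tilde\beta-\beta\|_2^2\le C\big(h^{2s}+h^{-d}/n\big)\le C\,n^{-2s/(2s+d)}.$$

Fix a countable $L_2$-dense subset of $\mathcal H$. Let $\widehat f$ be its first member whose distance from $\tilde\beta$ is within $n^{-1/2}$ of the infimum. The triangle inequality gives
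$$\|\widehat f-\beta\|_2\le\inf_{f\in\mathcal H}\|f-\beta\|_2+2\|\tilde\beta-\beta\|_2+n^{-1/2}.$$
Squaring and taking expectations proves the upper bound. The statements about the number of experts follow from Theorems 1 and 5. ∎
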